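# Reasoning about exceptions without drowning: isomorphism hardness and a randomized skeptical closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeptical closure of Giordano and Gliozzi refines the rational closure of a description logic knowledge base with polynomially many entailment checks, but it can discard a default that takes part in no conflict. We study the cost of removing this weakness. Our lower bounds hold for every closure that is consistent, keeps such defaults, and is unaffected by renaming concepts or by reformulating the strict axioms. No KLM postulate is assumed. Deciding any such closure through $\mathcal{EL}_\bot$ entailment checks takes a number of checks exponential in the number of defaults. Deciding it by any method is at least as hard as graph isomorphism and permutation code equivalence, under randomized Turing reductions, already for role-free Horn knowledge bases. We then define a family of single-base closures, indexed by a threshold, which meet all the requirements and contain the skeptical closure, although they can exceed the lexicographic closure. For each $\mathcal{EL}_\bot$ input, the base for a randomly drawn threshold is computed in polynomial time with high probability.

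## 1 Introduction

An ontology with exceptions must say which typical properties of a class pass to an atypical subclass. The rational closure [24,17] gives an answer that is cheap but severe: a subclass that violates one default loses all the others of the same rank. This is Pearl's blocking of property inheritance [25], a case of the drowning problem [3]. The lexicographic closure [23,11], the MP-closure [15,16] and the relevant closure [10] avoid it, but they are defined through families of sets of defaults that may be exponentially large.

Giordano and Gliozzi [15] introduced the *skeptical closure* to recover inheritance with a single set of defaults and polynomially many calls to a reasoner. They point out that it succeeds only in part: an unresolved conflict between two defaults still eliminates an unrelated third one. Can a better construction be both polynomial and free of drowning? The question is sharpest for lightweight logics such as $\mathcal{EL}_\bot$. There the rational closure is tractable, while Casini, Straccia and Meyer [13] report finding no tractable procedure for the relevant or the lexicographic closure.

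Known lower bounds do not answer this question, since they concern particular semantics [14] or the exact identification of the axioms involved in a conflict [26]. A closure can keep all unconflicted defaults without identifying them. For instance, it can scan the defaults of each rank alphabetically and add each one whenever consistency allows. This takes polynomial time, but the conclusions then depend on how concepts are spelled.

We call a closure *fair* if it is consistent, keeps the unconflicted defaults, and depends neither on concept names nor on the way the strict knowledge is axiomatized. A fair closure need not use a single base or be sound for any known semantics. We prove three results.

1. A procedure that decides a fair closure, and accesses the strict axioms only through $\mathcal{EL}_\bot$ entailment checks, needs $2^{n/2-O(\log n)}$ checks on $n$ defaults in the worst case. This holds even for randomized procedures (Theorem 1).
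2. Every fair closure is hard, under randomized Turing reductions, for the orbit problem of every polynomial-time action of the symmetric groups (Theorem 2). Thus a polynomial-time fair closure for $\mathcal{EL}_\bot$ would put graph isomorphism and permutation code equivalence in RP.
3. There are fair single-base closures $\mathrm{cl}_\theta$, for $0<\theta\le1$, that contain the skeptical closure. On each input with $n$ defaults, a sampling algorithm with $\mathrm{poly}(n,L)$ checks finds the base with high probability for all but at most $n$ of the thresholds $1/L,2/L,\dots,1$ (Theorem 3).

So every fixed fair closure is hard, while a fair closure drawn at random from this family is easy on any given input.

Section 2 recalls the closures we start from, and Section 3 defines fairness. Section 4 extracts a property of hypergraphs from a fair closure and bounds the number of checks. Section 5 contains the main argument, which reduces isomorphism problems to that property. Section 6 presents the randomized construction, and Section 7 discusses related work.

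## 2 The rational closure and its refinements

A knowledge base is a pair $K=(\mathcal T,\mathcal D)$. Here $\mathcal T$ is a finite set of *strict* $\mathcal{ALC}$ inclusions, and $\mathcal D$ is a finite set of *defaults* $\mathbf T(C)\sqsubseteq D$, read "typical $C$s are $D$s". We do not consider ABoxes. The fragment $\mathcal{EL}_\bot$ builds concepts from concept names, $\top$ and $\bot$ by conjunction and existential restriction.

For $S\subseteq\mathcal D$, let $\tilde S$ be the conjunction of the concepts $\neg C\sqcup D$ with $\mathbf T(C)\sqsubseteq D$ in $S$.

**Definition 1.** A set $S\subseteq \mathcal D$ *yields* $E$ for a concept $B$ if $\mathcal T\models B\sqcap\tilde S\sqsubseteq E$. It is *compatible* with $B$ if it does not yield $\bot$. A *conflict* for $B$ is an inclusion-minimal incompatible set. A default is *free* for $B$ if it belongs to no conflict [4].

In $\mathcal{EL}_\bot$, whether $S$ yields $E$ is decidable in polynomial time [13]. One takes a fresh name $F$, adds $F\sqcap C\sqsubseteq D$ for each default in $S$, and tests $F\sqcap B\sqsubseteq E$.

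Let $\mathcal D_0=\mathcal D$, and let $\mathcal D_{i+1}$ contain those $\mathbf T(C)\sqsubseteq D$ in $\mathcal D_i$ for which $\mathcal D_i$ is incompatible with $C$. We assume that this sequence reaches $\emptyset$. As usual, defaults that never leave it are replaced beforehand by strict inclusions $C\sqsubseteq\bot$. The defaults in $\mathcal D_i\setminus\mathcal D_{i+1}$ have *rank* $i$, and $S_i$ denotes the part of $S$ of rank $i$.

The tests in [15] are phrased over ranked models, as $\mathcal T\cup S\models\mathbf T(\top)\sqsubseteq\neg B\sqcup E$. They agree with Definition 1. An element of rank 0 in a ranked model of $\mathcal T\cup S$ is an instance of $\tilde S$. Conversely, suppose a classical model of $\mathcal T$ has an instance $x$ of $B\sqcap\tilde S\sqcap\neg E$. Take its disjoint union with a finite ranked model of $K$ in which all antecedents are nonempty [17]. Placing $x$ at the bottom and the rest of the classical model at the top gives a ranked countermodel.

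From now on $B$ is satisfiable with respect to $\mathcal T$. For unsatisfiable $B$, all the closures below conclude everything.

**Definition 2 ([15]).** A set $S'$ is *preferred* to $S$ if, for some $i$, $S_i\subsetneq S'_i$ and $S_j=S'_j$ for all $j>i$. A *base* for $B$ is a compatible set to which no compatible set is preferred. *Lexicographic bases* are defined in the same way, comparing the cardinalities of the parts.

The *skeptical base* is built from the highest rank downwards. At each rank, collect the defaults that are individually compatible with $B$ together with those already accepted. Accept them all if they are jointly compatible in the same sense, and stop otherwise.

The inclusion $\mathbf T(B)\sqsubseteq E$ belongs to

- the *rational closure*, if the first $\mathcal D_i$ compatible with $B$ yields $E$;
- the *skeptical closure*, if the skeptical base yields $E$;
- the *MP-closure*, if every base yields $E$;
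- the *lexicographic closure*, if every lexicographic base yields $E$.

Each of these closures is contained in the next. A closure has a *single base* if its conclusions about each $B$ are those yielded by one set of defaults, which need not be maximal.

*Example 1.* The following is an $\mathcal{EL}_\bot$ version of Example 8 in [15]. Let $\mathcal T=\{\mathit{Exempt}\sqcap\mathit{Taxed}\sqsubseteq\bot\}$, with defaults

$$\mathbf T(\mathit{Student})\sqsubseteq\mathit{Young},\qquad \mathbf T(\mathit{Student})\sqsubseteq\mathit{Exempt},\qquad \mathbf T(\mathit{Employee})\sqsubseteq\mathit{Taxed}.$$

All three have rank 0. For $B=\mathit{Student}\sqcap\mathit{Employee}$, the last two form the only conflict, so the first is free. Yet the skeptical base is empty, and employed students are not presumed young.

A *schedule* is a linear order $\sigma$ of $\mathcal D$ in which higher ranks come first. Let $G(\sigma)$ be obtained by scanning $\sigma$ and accepting each default that keeps the accepted set compatible with $B$. The next lemma is essentially Brewka's description of preferred subtheories [9].

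**Lemma 1.** *The bases for $B$ are exactly the sets $G(\sigma)$. Each of them contains the free defaults and the skeptical base.*

*Proof.* Suppose a compatible $S'$ is preferred to $G(\sigma)$ at rank $i$, and let $d\in S'_i\setminus G(\sigma)$. Everything accepted before $d$ lies in $S'$, so $d$ would have been accepted. Hence $G(\sigma)$ is a base.

Conversely, given a base $S$, schedule its members first within each rank. If $d\notin S$ has rank $i$, then $\{d\}\cup\bigcup_{j\ge i}S_j$ is preferred to $S$, and is therefore incompatible. So the scan returns $S$.

A rejected default belongs to a conflict, because the set accepted before it is compatible. Thus free defaults are never rejected. Finally, by induction on the ranks accepted by the skeptical construction, every scan accepts exactly the individually compatible defaults at each of these ranks. ∎

## 3 Fair closures

A *closure* is any function $\mathrm{cl}$ assigning to each knowledge base a set of inclusions $\mathbf T(B)\sqsubseteq E$.

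**Definition 3.** A closure is *fair* if it meets the following requirements, for every $K=(\mathcal T,\mathcal D)$ and every satisfiable $B$.

- *Consistency.* If $\mathrm{cl}(K)$ contains $\mathbf T(B)\sqsubseteq E_i$ for $i=1,\dots,r$, then $B\sqcap E_1\sqcap\dots\sqcap E_r$ is satisfiable with respect to $\mathcal T$.
- *Inheritance.* If $\mathbf T(C)\sqsubseteq D$ is free for $B$ and $\mathcal T\models B\sqsubseteq C$, then $\mathrm{cl}(K)$ contains $\mathbf T(B)\sqsubseteq D$.
- *Renaming.* For every permutation $\pi$ of the concept names, $\mathrm{cl}(\pi K)=\pi\,\mathrm{cl}(K)$.
- *Reformulation.* Let $\Sigma$ be the set of names occurring in $\mathcal D$, $B$ and $E$. If the models of $\mathcal T$ and of $\mathcal T'$ have the same restrictions to $\Sigma$, then $\mathrm{cl}(\mathcal T,\mathcal D)$ and $\mathrm{cl}(\mathcal T',\mathcal D)$ agree on $\mathbf T(B)\sqsubseteq E$.

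Reformulation says, for example, that normalizing the strict axioms with auxiliary names changes no conclusion. It allows any dependence on how the *defaults* are formulated.

The four closures of Section 2 are defined solely through the tests of Definition 1, and they satisfy Consistency, Renaming and Reformulation. By Lemma 1, the MP-closure and the lexicographic closure are fair. By Example 1, the other two fail Inheritance.

If any one requirement is dropped, fast algorithms exist for $\mathcal{EL}_\bot$. Without Inheritance, take the skeptical closure. Without Consistency, conclude everything. Without Renaming, use $G(\sigma)$ for the alphabetical schedule.

Without Reformulation, quasipolynomial time suffices. Encode the syntax of $(K,B)$ as a coloured graph, and compute a canonical labelling and the automorphism orbits by Babai's algorithms [1,2]. The labelling determines a schedule $\sigma$ up to automorphism. Keep the defaults whose entire orbit lies in $G(\sigma)$.

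Our lower bounds use very simple knowledge bases.

**Definition 4.** Consider a monotone circuit with inputs $0,\dots,n$, computing a function $f$ on subsets of $\{0,\dots,n\}$ with $f(\emptyset)=0$. Its *flat knowledge base* has the defaults
$$d_i:\ \mathbf T(\top)\sqsubseteq P_i\qquad(0\le i\le n).$$
Each gate $g$ has a concept name $A_g$, which is $P_i$ for input $i$. The strict inclusions are:

- $A_{g'}\sqcap A_{g''}\sqsubseteq A_g$, for $g=g'\wedge g''$;
- $A_{g'}\sqsubseteq A_g$ and $A_{g''}\sqsubseteq A_g$, for $g=g'\vee g''$;
- $B\sqcap A_{\mathrm{out}}\sqsubseteq\bot$, where $B$ is a further concept name.

**Lemma 2.** *An interpretation of $B,P_0,\dots,P_n$ extends to a model of these strict inclusions if and only if $f(\{i: x\in P_i\})=0$ for every instance $x$ of $B$.*

*Proof.* In any model, induction on the circuit shows that $x\in A_g$ whenever $g$ evaluates to 1 on $\{i:x\in P_i\}$. So the condition is necessary. If it holds, interpreting each $A_g$ by the value of $g$ gives a model. ∎

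Thus all the defaults have rank 0, and $\{d_i:i\in Z\}$ is compatible with $B$ exactly when $f(Z)=0$. Flat knowledge bases are Horn, role-free and in $\mathcal{EL}_\bot$.

If a closure must also be sound for the lexicographic closure, a reduction of a familiar kind [14,26] already shows hardness.

**Proposition 1.** *Every closure that satisfies Inheritance and is contained in the lexicographic closure is coNP-hard on flat knowledge bases.*

*Proof.* Given a formula $\varphi$ in $r$ variables, take one default for each of the $2r$ literals, and two more defaults $d_0,d_1$. Declare a set incompatible if it contains one of the following:

- two complementary literals;
- $d_0$ and a complete assignment satisfying $\varphi$;
- $d_1$ and a complete assignment falsifying $\varphi$.

The negation normal forms of $\varphi$ and $\neg\varphi$ give a small monotone circuit for this condition. If $\varphi$ is unsatisfiable, $d_0$ is free, so $\mathbf T(B)\sqsubseteq P_0$ is concluded. Otherwise, a satisfying assignment together with $d_1$ is a compatible set of the maximum size $r+1$. It does not yield $P_0$, so the inclusion is not concluded. ∎

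Soundness is what forces the negative answer in this proof. A fair closure may keep a default that lies in a hard-to-find conflict, so the general case needs different arguments.

## 4 From closures to properties of hypergraphs

Let $n\ge2$ be even, $k=n/2$ and $[n]=\{1,\dots,n\}$. Let $\Omega$ be the set of $k$-element subsets of $[n]$. A *hypergraph* is a set $Y\subseteq\Omega$. A Boolean circuit with $n$ inputs *describes* $Y$ if, among the members of $\Omega$, it accepts exactly those in $Y$.

For $Z\subseteq\{0,\dots,n\}$, define
$$f_Y(Z)=1\iff |Z\setminus\{0\}|>k,\ \text{ or }\ 0\in Z\text{ and }Z\setminus\{0\}\in Y .$$
This function is monotone. It allows a $B$ to have at most $k$ of the properties $P_1,\dots,P_n$, and $Y$ lists the combinations that exclude $P_0$.

**Proposition 2.** *Let $\mathrm{cl}$ be fair. Put $\Phi(Y)=1$ if $\mathbf T(B)\sqsubseteq P_0$ is in the closure of a flat knowledge base for $f_Y$, and $\Phi(Y)=0$ otherwise. Then:*

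1. *$\Phi(Y)$ does not depend on the circuit chosen for $f_Y$;*
2. *$\Phi(\pi Y)=\Phi(Y)$ for every permutation $\pi$ of $[n]$;*
3. *$\Phi(\emptyset)=1$ and $\Phi(\Omega)=0$;*
4. *a flat knowledge base for $f_Y$ is computable in polynomial time from any circuit describing $Y$.*

*Proof.* Item 1 follows from Lemma 2 and Reformulation. Renaming $P_i$ to $P_{\pi(i)}$ turns a flat knowledge base for $f_Y$ into one for $f_{\pi Y}$, which gives item 2.

For $Y=\emptyset$ the default $d_0$ is free, so $\Phi(\emptyset)=1$ by Inheritance. For $Y=\Omega$, we have $f_\Omega(Z)=1$ exactly when $|Z|>k$. This condition is symmetric in all $n+1$ inputs. Suppose $\mathbf T(B)\sqsubseteq P_0$ were concluded. Exchanging $P_0$ with $P_i$, and applying Renaming and Reformulation, we would conclude $\mathbf T(B)\sqsubseteq P_i$ from the same knowledge base for every $i$. This contradicts Consistency, and proves item 3.

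For item 4 we use Berkowitz's elimination of negations [5]. The functions $\mathrm{Th}_j$, "at least $j$ inputs are 1", have monotone circuits of size $O(n^2)$. Push the negations of the given circuit to the inputs, and replace each $\neg x_i$ by $\mathrm{Th}_k$ applied to the other $n-1$ inputs. The resulting monotone circuit $c$ agrees with the original on $\Omega$. With $x=(x_1,\dots,x_n)$, we obtain
$$f_Y=\mathrm{Th}_{k+1}(x)\vee\bigl(x_0\wedge \mathrm{Th}_k(x)\wedge c(x)\bigr).\qquad∎$$

A *check-based procedure* is given the defaults and the query, but not the strict axioms. It may ask whether $S$ yields $E$ for $C$, where $S\subseteq\mathcal D$ and $C,E$ are $\mathcal{EL}_\bot$ concepts over the names in the defaults and the query. On $\mathcal{EL}_\bot$ knowledge bases, the rational and the skeptical closure are computed in this way.

**Theorem 1.** *Let $\mathrm{cl}$ be fair, let $n$ be even, and let $N=\binom n{n/2}\ge 2^n/(n+1)$.*

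1. *Every deterministic check-based procedure deciding $\mathrm{cl}$ makes at least $\sqrt N$ checks on one of two fixed flat knowledge bases with $n+1$ defaults and $O(n^2)$ axioms.*
2. *Every randomized check-based procedure deciding $\mathrm{cl}$ with error at most $1/3$ makes at least $\sqrt N/3$ checks in the worst case over flat knowledge bases with $n+1$ defaults.*

*Proof.* Consider the query $\mathbf T(B)\sqsubseteq P_0$ on a flat knowledge base for $f_Y$. By Lemma 2, the answer to a check is determined by its syntax and the value $f_Y(Z)$, where $Z$ indexes the $P_i$ occurring in $C$ or $S$. So a procedure making $q$ checks computes $\Phi(Y)$ by probing at most $q$ sets $X\in\Omega$ for membership in $Y$. We apply two standard arguments for functions with a transitive symmetry group (cf. [28]).

(1) The functions $f_\emptyset$ and $f_\Omega$ are threshold functions, so they have flat knowledge bases with $O(n^2)$ axioms. Let $Q$ and $Q'$ be the sets of probes made on $\emptyset$ and on $\Omega$. For a uniformly random permutation $\pi$, the expected size of $Q\cap\pi Q'$ is $|Q||Q'|/N$.

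If this is below 1, some $\pi Q'$ avoids $Q$. The procedure then runs on $Y=\pi Q'$ as on $\emptyset$, and on $Y=Q'$ as on $\Omega$. This gives $\Phi(\pi Q')\ne\Phi(Q')$, contradicting Proposition 2. Hence $|Q||Q'|\ge N$.

(2) If $\Phi(Y)\neq\Phi(Y')$, the run on $Y$ must probe the symmetric difference of $Y$ and $Y'$ with probability at least $1/3$. Choose $Y$ of minimum size $w\ge1$ with $\Phi(Y)=0$.

Deleting any member of $Y$ changes $\Phi$, so $q\ge w/3$. Also, for every $\pi$, the run on $\emptyset$ probes $\pi Y$ with probability at least $1/3$. Averaging over $\pi$ gives $qw/N\ge1/3$. Multiplying the two inequalities gives $q^2\ge N/9$. ∎

Theorem 1 says nothing about checks with arbitrary Boolean concepts, or about algorithms that inspect the strict axioms. The next section places no restriction on the algorithm.

## 5 Fair closures and isomorphism problems

**Definition 5.** A *polynomial-time action* is a polynomial-time map $(\rho,x)\mapsto\rho\cdot x$ that defines, for all $m$ and $\ell$, an action of the symmetric group $\mathrm{Sym}(m)$ on $\{0,1\}^\ell$. Its *orbit problem* asks, given $1^m$, $x$ and $y$, whether $y=\rho\cdot x$ for some $\rho\in\mathrm{Sym}(m)$.

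*Example 2.* Graph isomorphism is the orbit problem for the action on adjacency matrices. In permutation code equivalence [27], $x$ is a generator matrix of a linear code over a fixed finite field, in reduced row echelon form. The action permutes the columns and reduces the matrix again. In both cases, strings of the wrong form are left fixed. To our knowledge, the best worst-case algorithms for code equivalence are exponential, and the presumed hardness of this family of problems is used in cryptography [6].

The plan is as follows. Most sets $X\in\Omega$ can be read as permutations of $m$ points. Starting from $\emptyset$, we first add all the sets that cannot be read in this way, and then the others. The value of $\Phi$ must change in one of these two phases. A change in the second phase gives canonical forms. A change in the first means that $\Phi$ notices a very sparse hypergraph, and this lets us detect NP witnesses.

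Fix $m\ge2$ and put
$$s=m\lceil\log_2m\rceil,\qquad b=s+2\lceil\log_2m\rceil+2 .$$
Let $n$ be the least power of two with $n\ge4(msb)^2$, and take $\Omega$ and $\Phi$ as in Section 4. By Proposition 2, one query to the closure evaluates $\Phi$ on any hypergraph described by a circuit.

A *table* is a matrix $M$ with $m$ rows and entries in $[n]$. For $X\in\Omega$, the *pattern* of a row is the bit string recording which of its entries belong to $X$. We say that $X$ *separates* $M$ if the $m$ patterns are pairwise different. Let
$$U(M)=\{X\in\Omega: X\text{ does not separate }M\}.$$

Fix a table $M_0$ with $sb$ columns and pairwise distinct entries. Every other such table $M$ equals $\pi M_0$ for a permutation $\pi$ of $[n]$. Then $U(M)=\pi U(M_0)$, and so
$$\Phi(U(M))=\Phi(U(M_0)).\tag{1}$$

The next two propositions treat the two possible values of $\Phi(U(M_0))$.

**Proposition 3.** *Fix a polynomial-time action, and suppose $\Phi(U(M_0))=1$. With an oracle for $\Phi$, one can compute from $x\in\{0,1\}^\ell$, in time polynomial in $m$ and $\ell$, a member of the orbit of $x$ that depends only on this orbit.*

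*Proof.* If $X$ separates $M_0$, let $\tau_X\in\mathrm{Sym}(m)$ send $i$ to the position of the pattern of row $i$ in the lexicographic order of the $m$ patterns. Read strings in $\{0,1\}^\ell$ as integers. For $0\le t\le2^\ell$, define
$$Y(x,t)=U(M_0)\cup\{X\in\Omega\setminus U(M_0):\ \tau_X\cdot x<t\}.$$
A circuit describing $Y(x,t)$ can be built in polynomial time. Since $Y(x,0)=U(M_0)$ and $Y(x,2^\ell)=\Omega$, the value of $\Phi$ is 1 at $t=0$ and 0 at $t=2^\ell$.

Run a bisection that keeps value 1 at the lower end and value 0 at the upper end. No monotonicity is needed for this. After $\ell$ steps it finds $t^*$ with
$$\Phi(Y(x,t^*))\ne\Phi(Y(x,t^*+1)).$$
The two hypergraphs must differ, so $t^*=\tau_X\cdot x$ for some $X$. Thus $t^*$ is in the orbit of $x$.

Now let $\rho\in\mathrm{Sym}(m)$. Let $\hat\rho$ be the permutation of $[n]$ that sends each entry $M_0(i,j)$ to $M_0(\rho(i),j)$ and fixes the other points. The pattern of row $\rho(i)$ under $\hat\rho X$ is the pattern of row $i$ under $X$. Hence $\hat\rho$ preserves $U(M_0)$, and $\tau_{\hat\rho X}\,\rho=\tau_X$ for every separating $X$. It follows that
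$$Y(\rho\cdot x,t)=\hat\rho\,Y(x,t)\qquad\text{for all }t.$$
By invariance of $\Phi$, the bisections for $x$ and for $\rho\cdot x$ receive the same answers, and they return the same $t^*$. ∎

For the other case we want to associate a copy of $U(M_0)$ with each possible witness $w\in\{0,1\}^s$. The difficulty is that a small circuit, given $X$, must find all the witnesses whose copies contain $X$. We arrange that they can be found one bit at a time.

Let $h$ be a random function from the nonempty bit strings of length at most $s$ to tables with $b$ columns, whose values are uniform and $n$-wise independent. Such an $h$ can be sampled and evaluated in polynomial time. Indeed, identify the tables with the elements of the field of size $n^{mb}$, identify the strings with distinct field elements, and take a uniformly random polynomial of degree less than $n$.

For $w=w_1\cdots w_s$, place the tables of its prefixes side by side:
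$$M_w=[\,h(w_1)\mid h(w_1w_2)\mid\dots\mid h(w_1\cdots w_s)\,].$$

**Lemma 3.** *For each fixed $w\in\{0,1\}^s$, with probability at least $3/4$ both of the following hold:*

1. *for every $X\in\Omega$, fewer than $n$ strings $u$ satisfy $X\in U(h(u))$;*
2. *the entries of $M_w$ are pairwise distinct.*

*Proof.* Fix $X$ and $u$. Since $|X|=n/2$, the patterns of the rows of $h(u)$ are independent uniform strings of length $b$. Therefore
$$\Pr[X\in U(h(u))]\le\binom m2 2^{-b}\le2^{-s-3}.$$
There are fewer than $2^{s+1}$ strings $u$. By $n$-wise independence, the probability that some $n$ of them all satisfy $X\in U(h(u))$ is at most $(2^{s+1}\cdot2^{-s-3})^n=4^{-n}$. A union bound over $X$ shows that item 1 fails with probability at most $2^{-n}$.

Since $s\le n$, the $msb$ entries of $M_w$ are independent and uniform. Item 2 thus fails with probability at most $(msb)^2/(2n)\le1/8$. Finally, $2^{-n}+1/8\le1/4$. ∎

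We use the isolation theorem of Valiant and Vazirani [29] in the following form. From a circuit $V$ with $s$ inputs, one can sample in polynomial time a circuit $V'$ with the same inputs that accepts a subset of the strings accepted by $V$. If $V$ is satisfiable, $V'$ accepts exactly one string with probability at least $c/s$, for an absolute constant $c>0$.

**Proposition 4.** *Suppose $\Phi(U(M_0))=0$. With an oracle for $\Phi$, satisfiability of circuits with $s$ inputs is decidable in randomized polynomial time, with no error on unsatisfiable circuits.*

*Proof.* Given $V$, sample $V'$ and, independently, $h$. Let $Y$ consist of the sets $X\in\Omega$ accepted by the following algorithm.

1. Let $W_0$ contain only the empty string.
2. For $j=1,\dots,s$, let $W_j$ consist of the one-bit extensions $u$ of members of $W_{j-1}$ such that $X\in U(h(u))$. Reject if $|W_j|\ge n$.
3. Accept if and only if some $w\in W_s$ satisfies $V'(w)=1$ and $X\in U(M_w)$.

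The algorithm takes polynomial time, so we can build a circuit describing $Y$. We declare $V$ satisfiable if $\Phi(Y)=0$.

If $V$ is unsatisfiable, then $Y=\emptyset$ and $\Phi(Y)=1$, whatever the random choices.

Suppose instead that $V'$ accepts exactly one string $w$, and that both items of Lemma 3 hold for it. By item 1, the algorithm never rejects in step 2. If $X\in U(M_w)$, two rows of $M_w$ have the same pattern, and they also have the same pattern within each block of $M_w$. So every prefix of $w$ survives step 2, and $X$ is accepted. Step 3 accepts no other $X$. Thus $Y=U(M_w)$, and item 2 together with (1) gives $\Phi(Y)=0$.

A satisfiable $V$ is therefore detected with probability at least $3c/(4s)$. Repeating the experiment $O(s)$ times raises this to $1/2$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\mathrm{cl}$ be a fair closure. The orbit problem of every polynomial-time action is decidable in randomized polynomial time with one-sided error, given an oracle for $\mathrm{cl}$ on flat knowledge bases.*

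*In particular, if some fair closure is decidable in polynomial time for $\mathcal{EL}_\bot$, then graph isomorphism and permutation code equivalence are in RP. If it is decidable in BPP, they are in BPP.*

*Proof.* Given $1^m,x,y$, evaluate $\Phi(U(M_0))$ with one oracle call. If the value is 1, compute the representatives of $x$ and $y$ by Proposition 3 and compare them.

If the value is 0, build a circuit that reads its $s$ input bits as a list of $m$ numbers. It accepts if they form a permutation $\rho$ with $\rho\cdot x=y$. Apply Proposition 4 to this circuit. In neither case can inputs from different orbits be accepted. ∎

The proof uses only items 2 and 3 of Proposition 2, together with the ability to evaluate $\Phi$. It therefore applies to every isomorphism-invariant property of circuit-described $(n/2)$-uniform hypergraphs that distinguishes the empty hypergraph from the complete one for every even $n$.

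## 6 The randomized skeptical closure

The skeptical closure abandons a whole rank as soon as two bases disagree on it. We now measure the disagreement separately for each default. In this section $K$ is any $\mathcal{ALC}$ knowledge base, and $n=|\mathcal D|\ge1$.

**Definition 6.** The *risk* of a default $d$ for $B$ is
$$\mathrm{risk}_B(d)=\Pr_\sigma[d\notin G(\sigma)],$$
where $\sigma$ is a uniformly random schedule. For $0<\theta\le1$, let
$$S^{\theta,B}=\{d\in\mathcal D:\mathrm{risk}_B(d)<\theta/n\}.$$
The closure $\mathrm{cl}_\theta(K)$ contains $\mathbf T(B)\sqsubseteq E$ if $S^{\theta,B}$ yields $E$. When $\mathcal D$ is empty or $B$ is unsatisfiable, we take $S^{\theta,B}=\emptyset$.

**Proposition 5.** *For every $\theta\in(0,1]$:*

1. *with probability greater than $1-\theta$, the base $G(\sigma)$ contains all of $S^{\theta,B}$;*
2. *$\mathrm{cl}_\theta$ is fair;*
3. *$\mathrm{cl}_\theta$ contains every single-base closure that is contained in the MP-closure, and in particular the skeptical closure.*

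*Proof.* The risks of the members of $S^{\theta,B}$ sum to less than $\theta$, so item 1 follows from the union bound.

Consequently $S^{\theta,B}$ lies in some base and is compatible with $B$, which gives Consistency. Free defaults have risk 0 by Lemma 1, which gives Inheritance. Ranks, risks and conclusions are determined by the tests of Definition 1, with no reference to names or to an order of the defaults. This gives Renaming and Reformulation.

For item 3, let $S$ be the single base for $B$ of such a closure, and let $d=(\mathbf T(C)\sqsubseteq D)$ belong to $S$. Since $S$ yields $\neg C\sqcup D$, so does every base. Adding $d$ to a base therefore preserves compatibility, and by maximality $d$ is already in it. Thus $d$ has risk 0, and $S\subseteq S^{\theta,B}$. ∎

*Example 3.* In Example 1 the three risks are $0$, $1/2$ and $1/2$. For every $\theta$, employed students are presumed young, and nothing is concluded about their taxes.

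*Example 4.* The closure $\mathrm{cl}_\theta$ is not contained in the lexicographic closure. Take the knowledge base of Proposition 1 for a formula with exactly one model. The default $d_0$ is lost only if the scan selects this model. A literal scanned before its complement is rejected only when all the other variables already have values, and this happens for at most one variable. So $\mathrm{risk}_B(d_0)\le(r+1)2^{-r}$. For large $r$ the default is kept, although one lexicographic base omits it.

Theorems 1 and 2 apply to each $\mathrm{cl}_\theta$. However, a single input can be difficult for only a few thresholds.

**Theorem 3.** *There is a randomized algorithm that, given $K$, $B$, integers $1\le j\le L$ and $0<\gamma\le1/2$, makes $O(n^3L^2\log(n/\gamma))$ compatibility checks and has the following guarantee. For every $K$, $B$ and $L$, and for all but at most $n$ values of $j$, it returns $S^{j/L,B}$ with probability at least $1-\gamma$. For $\mathcal{EL}_\bot$, it runs in time polynomial in the size of $(K,B)$, in $L$ and in $\log(1/\gamma)$.*

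*Proof.* Compute the ranks, with $O(n^2)$ checks. Draw
$$R=\left\lceil\tfrac92\,n^2L^2\ln(2n/\gamma)\right\rceil$$
independent schedules, and compute their bases with $n$ checks each. Let $e(d)$ be the fraction of these bases that omit $d$. Return $\{d:e(d)<j/(nL)\}$.

Put $\eta=1/(3nL)$. Hoeffding's inequality gives
$$\Pr\bigl[\,|e(d)-\mathrm{risk}_B(d)|\ge\eta\,\bigr]\le2\exp(-2R\eta^2)\le\gamma/n .$$
So, with probability at least $1-\gamma$, every estimate has error less than $\eta$.

Call $j$ *critical* if $|\mathrm{risk}_B(d)-j/(nL)|<\eta$ for some $d$. The numbers $j/(nL)$ are $3\eta$ apart, so each default makes at most one $j$ critical. If $j$ is not critical and all errors are below $\eta$, each estimate is on the same side of $j/(nL)$ as the true risk. The output is then $S^{j/L,B}$. In $\mathcal{EL}_\bot$, every check takes polynomial time. ∎

To use the algorithm with a tolerance $\delta$, take $L\ge n/\delta$ and $\gamma=\delta$, and draw $j$ uniformly and independently of the input. The output is then the base of the fair closure $\mathrm{cl}_{j/L}$ with probability at least $1-2\delta$. Two users who share this threshold obtain corresponding bases with probability at least $1-3\delta$, even if they use different names, different axiomatizations and independent samples. The guarantee does not extend to inputs designed after the threshold is known.

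## 7 Conclusions and related work

The drowning that remains in the skeptical closure cannot be removed by a better arrangement of polynomially many $\mathcal{EL}_\bot$ checks, as long as Consistency, Renaming and Reformulation are retained. Removing it by any other polynomial-time method would give efficient algorithms for graph isomorphism and code equivalence. Drawing the closure at random avoids both obstacles, at the price of accepting some defaults that a few bases reject.

Eiter and Lukasiewicz [14] showed that lexicographic entailment and several other semantics remain intractable on Horn knowledge bases. Peñaloza and Sertkaya [26] proved hardness results for minimal sets of Horn axioms with a given consequence. These bounds concern specific reasoning problems, whereas Theorems 1 and 2 cover all fair closures at once. They also indicate why existing tractable proposals make concessions. The inheritance-based closure [12,13] consults a network built from the syntax of the axioms. The logic $\mathcal{DL}^N$ [7] reports an unresolved conflict through an inconsistent prototype, and so gives up Consistency.

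Theorem 2 is related to analogues of Rice's theorem for circuits. Borchert and Stephan [8], and Hemaspaandra and Rothe [19], prove hardness for properties that depend only on the number of accepted inputs. Impagliazzo et al. [21] obtain satisfiability algorithms from properties of high sensitivity. The idea of planting a unique witness, used in Proposition 4, comes from this line of work. Our property is invariant only under permutations of the variables, and need not be sensitive at any small circuit. This is the reason for the case distinction and for the prefix search, which follows the idea of sequential decoding of tree codes.

Averaging over orders to measure involvement in conflicts also underlies the Shapley inconsistency values of Hunter and Konieczny [20]. Random thresholds are a standard way to make sampling algorithms reproducible [18,22]. Section 6 applies these ideas to the bases of the MP-closure.

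We have not shown that every fair closure is NP-hard, and we leave this open. It is also open whether quasipolynomial time can be improved to polynomial time when Reformulation is dropped. Finally, we claim neither Cut, Cautious Monotonicity nor Or for $\mathrm{cl}_\theta$, and we do not know whether a cumulative family of fair closures admits the guarantee of Theorem 3.

## References

1. L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
2. L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. *STOC*, 2019.
3. S. Benferhat, C. Cayrol, D. Dubois, J. Lang, H. Prade. Inconsistency management and prioritized syntax-based entailment. *IJCAI*, 1993.
4. S. Benferhat, D. Dubois, H. Prade. Some syntactic approaches to the handling of inconsistent knowledge bases: a comparative study. Part 1: the flat case. *Studia Logica* 58, 1997.
5. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
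6. J.-F. Biasse, G. Micheli, E. Persichetti, P. Santini. LESS is more: code-based signatures without syndromes. *AFRICACRYPT*, 2020.
7. P. A. Bonatti, M. Faella, I. Petrova, L. Sauro. A new semantics for overriding in description logics. *Artificial Intelligence* 222, 2015.
8. B. Borchert, F. Stephan. Looking for an analogue of Rice's theorem in circuit complexity theory. *Mathematical Logic Quarterly* 46, 2000.
9. G. Brewka. Preferred subtheories: an extended logical framework for default reasoning. *IJCAI*, 1989.
10. G. Casini, T. Meyer, K. Moodley, R. Nortjé. Relevant closure: a new form of defeasible reasoning for description logics. *JELIA*, 2014.
11. G. Casini, U. Straccia. Lexicographic closure for defeasible description logics. *Australasian Ontology Workshop*, 2012.
12. G. Casini, U. Straccia. Defeasible inheritance-based description logics. *Journal of Artificial Intelligence Research* 48, 2013.
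13. G. Casini, U. Straccia, T. Meyer. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. *Information Sciences* 501, 2019. arXiv:1802.08201.
14. T. Eiter, T. Lukasiewicz. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artificial Intelligence* 124, 2000.
15. L. Giordano, V. Gliozzi. Reasoning about exceptions in ontologies: from the lexicographic closure to the skeptical closure. arXiv:1807.02879, 2018.
16. L. Giordano, V. Gliozzi. A reconstruction of multipreference closure. *Artificial Intelligence* 290, 2021. arXiv:1905.03855.
17. L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Semantic characterization of rational closure: from propositional logic to description logics. *Artificial Intelligence* 226, 2015.
18. O. Grossman, Y. P. Liu. Reproducibility and pseudo-determinism in log-space. *SODA*, 2019.
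19. L. A. Hemaspaandra, J. Rothe. A second step towards complexity-theoretic analogs of Rice's theorem. *Theoretical Computer Science* 244, 2000.
20. A. Hunter, S. Konieczny. On the measure of conflicts: Shapley inconsistency values. *Artificial Intelligence* 174, 2010.
21. R. Impagliazzo, V. Kabanets, A. Kolokolova, P. McKenzie, S. Romani. Does looking inside a circuit help? *MFCS*, 2017.
22. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
23. D. Lehmann. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15, 1995.
24. D. Lehmann, M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.
25. J. Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. *TARK*, 1990.
26. R. Peñaloza, B. Sertkaya. On the complexity of axiom pinpointing in the $\mathcal{EL}$ family of description logics. *KR*, 2010.
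27. E. Petrank, R. M. Roth. Is code equivalence easy to decide? *IEEE Transactions on Information Theory* 43, 1997.
28. X. Sun, A. C. Yao, S. Zhang. Graph properties and circular functions: how low can quantum query complexity go? *IEEE Conference on Computational Complexity*, 2004.
29. L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
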